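# The cost of learning an embedding for global optimization of functions with low effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^D$ with known effective dimension $d$ can be minimized over a Gaussian embedding, which is free but distorts the problem. It can also be minimized over a learned active subspace, which causes no distortion but uses order $dD$ directional derivatives. We determine the best trade-off between the two, up to constants. Distortion is the factor by which an embedding, at a fixed anchor, inflates the product of the Lipschitz bound and the distance to the minimizer. Cost is counted in probes, each returning one exact value and one directional derivative. The objectives have bounded gradients, and the $d$th eigenvalue of their gradient matrix is within a constant of the largest possible.

We show that $O(d^2)$ probes yield a $d$-dimensional reduced problem of bounded distortion, whatever $D$ is. Our main result is that a small multiple of $d^2$ probes gains at most a constant factor over using none. If $D\ge16d$, every adaptive randomized algorithm with that budget has worst-case distortion $\Omega(\sqrt d)$ and condition number $\Omega(d)$, like a Gaussian embedding. For $n$ probes, with $n$ between a large multiple of $d^2$ and a small multiple of $dD$, the optimal distortion is $1+\Theta(d/\sqrt n)$. We also give matching distortion bounds for reduced problems of dimension larger than $d$.

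**Keywords:** global optimization, low effective dimension, active subspaces, random embeddings, query lower bounds, least singular value.

## 1 Introduction

We study the problem
$$f^*=\min_{x\in\mathbb R^D}f(x),\qquad f(x)=g(U^Tx),\tag{P}$$
where $g$ may be non-convex and the unknown matrix $U\in\mathbb R^{D\times d}$ has orthonormal columns. Its range $\mathcal T$ is the effective subspace. Embedding methods choose $A\in\mathbb R^{D\times k}$ and pass to a global solver the reduced problem
$$\min_{y\in\mathbb R^k}f(Ay+p).\tag{RP}$$
We take the anchor $p$ to be fixed in advance and translate it to the origin.

Cartis, Liang, Massart and Otemissov [2] compare two choices with $k=d$. Their method ASM-1 takes $A$ to be a basis of the span of $M\ge d$ sampled gradients, and is charged $(D+1)M$ function evaluations for it. The method REGO-1 takes $A$ to be Gaussian and is charged nothing. Since a Gaussian embedding already contains a global minimizer almost surely [16], the benefit of learning lies in the geometry of (RP). We measure that geometry as follows.

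**Definition 1.1.** Suppose $f$ has a unique global minimizer $x^*\neq0$ in $\mathcal T$. The *distortion* of $A$ is
$$\Gamma(A)=\frac{\|U^TA\|\,\|y^*\|}{\|x^*\|},$$
where $y^*$ is the least-norm solution of $f(Ay)=f^*$. If there is no solution, $\Gamma(A)=\infty$.

If $f$ is $L$-Lipschitz, then the reduced objective is $L\|U^TA\|$-Lipschitz, and the solver must search a ball of radius at least $\|y^*\|$. Covering this ball finely enough for the Lipschitz bound to guarantee accuracy $\epsilon$ takes at least $(\Gamma(A)L\|x^*\|/\epsilon)^k$ points. An orthonormal basis of $\mathcal T$ has distortion $1$. A Gaussian matrix with $d$ columns has distortion of order $\sqrt d$. This leads to our question:

> *How much must be spent on learning before the reduced problem becomes better than the one a random embedding gives for free?*

The closing comments of [2] leave open the trade-off between the cost of sampling and the cost of the subproblems. We settle its single-subproblem version, with the subproblem assessed by its dimension and distortion.

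### 1.1 Related work

Gaussian embeddings for (P) were proposed by Wang et al. [16]. Cartis and Otemissov [3] found the exact law of $\|y^*\|$ for them, but did not ask whether an embedding that depends on $f$ can do better. The analysis in [2] bounds the number of gradients needed to span $\mathcal T$. A sharper bound, which we use, is a known consequence of the matrix Chernoff inequality [13]. Fornasier, Schnass and Vybíral [8], Tyagi and Cevher [14], and Constantine, Eftekhari and Wakin [4] work with sketched gradients, aiming to recover $\mathcal T$ itself. Our algorithm combines the gradient sampling of [2] with the embedding of [3], in the manner of randomized range finding [9]. It saves work by never recovering $\mathcal T$.

The closest lower bounds concern quadratic minimization. Braverman, Hazan, Simchowitz and Woodworth [1] show that $cd$ adaptive matrix–vector products leave an independent, ill-conditioned Wishart block unexplored. For scalar queries, that argument reaches budgets of order $d$. With order $d^2$ scalar queries, no large unexplored block need remain. Dorn et al. [6] prove lower bounds of order up to $d^2$ for minimizing convex quadratics from exact values, by comparing posterior means of a Wishart matrix and its inverse. Our problem needs a different estimate. We must bound a least singular value from above, in probability, for a matrix that the algorithm both selects and preconditions. For centred i.i.d. subgaussian entries, the corresponding bound is due to Rudelson and Vershynin [10]. We use their dual-basis argument in the last step of Lemma 4.4.

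### 1.2 Contributions

A *probe* at $(x,v)$ returns $f(x)$ and $v^T\nabla f(x)$ exactly. A gradient thus costs $D$ probes, in line with the finite-difference accounting in [2]. Algorithms know $d$, and may be adaptive and randomized. On the class $\mathcal F$ defined in Section 2, we show the following.

- A $d$-dimensional embedding with bounded distortion can be found with $O(d^2)$ probes, independently of $D$; see Theorem 3.1.
- If $D\ge16d$ and at most $cd^2$ probes are used, then the Gaussian embedding has optimal distortion up to a constant, for every $k\ge d$. For $k=d$, its condition number is also optimal up to a constant; see Theorem 5.2.
- The reason is that no fixed left preconditioner can repair a matrix whose independent Gaussian columns are mostly unobserved; see Theorem 4.5.
- For $k=d$ and $Cd^2\le n\le cdD$, the optimal distortion with $n$ probes is $1+\Theta(d/\sqrt n)$; see Corollary 5.5, which also covers $k>d$.

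The rate $d/\sqrt n$ meets the Gaussian value $\sqrt d$ at $n=d$, so one might expect learning to start paying there. Instead, the optimal distortion stays at order $\sqrt d$ until $n$ has order $d^2$, and then falls to a constant.

### 1.3 Paper outline and notation

Section 2 gives the assumptions and Section 3 the algorithm. Section 4 contains the random matrix estimates, which Section 5 turns into lower bounds. Some auxiliary proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The ratio of the extreme singular values of a matrix is $\kappa$. The orthogonal projector onto a subspace $E$ is $P_E$, and $\operatorname{vol}$ is the volume of the parallelepiped spanned by a list of vectors. For a tall or square matrix $Y$, we put $\Lambda(Y)=\|Y\|\,\|Y^+\|_F$. Both $\Lambda$ and $\kappa$ are infinite on rank-deficient matrices. Constants $c,C>0$ are absolute unless stated otherwise.

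## 2 Functions with low effective dimensionality and random embeddings

**Assumption 2.1.** The function $f$ is continuously differentiable, and $L:=\sup\|\nabla f\|$ is finite. The smallest dimension for which a representation as in (P) exists is $d\ge2$. There is exactly one global minimizer $x^*$ in $\mathcal T$, and $x^*\ne0$.

Under this assumption, $y^*$ is the least-norm solution of $U^TAy=U^Tx^*$. Hence $1\le\Gamma(A)\le\kappa(U^TA)$ for $k\ge d$.

Fix any probability density $\rho$ on $\mathbb R^D$, and let $\lambda_d$ be the $d$th largest eigenvalue of the gradient matrix
$$\mathbf C=\int\nabla f(x)\nabla f(x)^T\rho(x)\,dx.$$
Taking traces shows that $\lambda_d\le L^2/d$. We let $\mathcal F$ be the class of functions satisfying Assumption 2.1 and
$$\lambda_d\ge L^2/(Kd),$$
where $K$ is the absolute constant fixed in Lemma 5.1. On this class, $O(d\log d)$ sampled gradients span $\mathcal T$ with high probability. Our lower bounds are therefore not caused by a shortage of informative gradients.

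We use the fact [5, Theorem II.13] that the singular values of a standard Gaussian $q\times d$ matrix, $q\ge d$, lie in
$$[\sqrt q-\sqrt d-t,\ \sqrt q+\sqrt d+t]\tag{2.1}$$
with probability at least $1-2e^{-t^2/2}$. We also use two standard small-ball estimates, proved in the Appendix.

**Lemma 2.2.** Let $S\succeq0$ be an $m\times m$ matrix and let $t>0$.

(a) If $\xi$ is Gaussian with covariance $S$ and any mean, then $\mathbb P[\|\xi\|^2<t\operatorname{tr}S]\le2\sqrt t$.

(b) If $z$ is uniform on the unit sphere, then $\mathbb P[z^TSz<t\operatorname{tr}S/m]\le6\sqrt t$.

The performance of random embeddings follows from [3].

**Lemma 2.3.** Let Assumption 2.1 hold, and let $G\in\mathbb R^{D\times q}$ be standard Gaussian with $q\ge d$. With probability at least $1-\alpha$,
$$\Gamma(G)\le1+C_\alpha\sqrt{\frac d{q-d+1}},$$
where $C_\alpha$ depends only on $\alpha\in(0,1)$.

*Proof.* Put $\ell=q-d+1$ and $\zeta=\|x^*\|/\|y^*\|$. By [3, Theorem 3.7], $\zeta^2$ has the $\chi^2_\ell$ distribution. By (2.1) and Lemma 2.2(a), there is $t=t(\alpha)$ such that, with probability at least $1-\alpha$,
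$$\|U^TG\|\le\sqrt\ell+2\sqrt d+t,\qquad\zeta\ge\max\{\sqrt\ell-t,\sqrt\ell/t\}.$$
Then $\Gamma(G)-1=(\|U^TG\|-\zeta)/\zeta\le2t(\sqrt d+t)/\sqrt\ell$. ∎

For $q=d$, the condition number $\kappa(U^TG)$ is of order $d$ in probability [7].

## 3 Learning the active subspace within a sketch

A wide Gaussian embedding has small distortion but redundant directions. Algorithm 1 removes them. It spends a single probe on deciding whether a sampled gradient is worth measuring.

**Algorithm 1 (sketched active subspace method).** The inputs are $G\in\mathbb R^{D\times q}$ and an integer $M$.

1. Let $Q$ be an empty matrix and set $\mathcal V=\mathbb R^q$.
2. Repeat $M$ times:
   - Draw $x\sim\rho$ and a standard Gaussian vector $v$ in $\mathcal V$. Probe at $(x,Gv)$.
   - If the derivative is nonzero, complete $v$ to an orthogonal basis of $\mathcal V$ and probe at $(x,Gv')$ for each new basis vector $v'$. This determines $a=P_{\mathcal V}G^T\nabla f(x)$. Append $a/\|a\|$ to $Q$ and replace $\mathcal V$ by $\mathcal V\cap a^\perp$.
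3. Return $A=GQ$.

**Theorem 3.1.** Let Assumption 2.1 hold with $\lambda_d>0$, and let $U^TG$ have rank $d$. Algorithm 1 makes at most
$$M+dq-d(d+1)/2$$
probes. If $M\ge(L^2/\lambda_d)\log(d/\alpha)$, then with probability at least $1-\alpha$ its output has $d$ columns and satisfies $\Gamma(A)=\Gamma(G)$ and $\kappa(U^TA)=\kappa(U^TG)$.

*Proof.* The columns of $Q$ are orthonormal and lie in $G^T\mathcal T$, so there are at most $d$ updates. The $i$th update takes $q-i$ extra probes, which gives the count.

Let $\mathcal T_j$ be the span of the first $j$ gradients. Almost surely, the test detects every nonzero $a$, so the range of $Q$ after $j$ steps is $G^T\mathcal T_j$. Suppose $\mathcal T_j$ has codimension $m$ in $\mathcal T$. The projection of the next gradient onto $\mathcal T\cap\mathcal T_j^\perp$ has mean squared norm at least $m\lambda_d$, so it is nonzero with probability at least $m\lambda_d/L^2$. The expected codimension of $\mathcal T_M$ is therefore at most $d(1-\lambda_d/L^2)^M\le\alpha$.

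If $\mathcal T_M=\mathcal T$, then $Q$ is an orthonormal basis of the row space of $U^TG$. Restricting to this space preserves the singular values and the least-norm solutions. ∎

**Remark 3.2.** Let $f\in\mathcal F$ and $0<\beta\le1$, and take $G$ Gaussian with $q=\lceil(1+\beta)d\rceil$. At any fixed confidence level, $(\frac12+\beta)d^2+O(d\log d)$ probes give a $d$-dimensional reduced problem with distortion $O(\beta^{-1/2})$. Taking $G=I_D$ instead recovers the embedding of ASM-1.

## 4 Conditioning of partially observed Gaussian matrices

After a few linear measurements, a standard Gaussian vector has a posterior law of the following kind.

**Definition 4.1.** A vector $x\sim N(\mu,\Sigma)$ in $\mathbb R^r$ is *$\varepsilon$-standard* if $\Sigma\preceq I$ and $\|\mu\|^2+\operatorname{tr}(I-\Sigma)\le\varepsilon r$.

We want to show that, in a square matrix with such columns, a typical column is within $O(1)$ of the span of the others. The difficulty is that the means may have length $\sqrt{\varepsilon r}$, and each covariance may vanish on its own subspace of dimension $\varepsilon r$. For nondegenerate $x_i\sim N(\mu_i,\Sigma_i)$ and $u\neq0$, write
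$$\sigma_i(u)=(u^T\Sigma_iu)^{1/2},\qquad\tau_i(u)=u^T\mu_i/\sigma_i(u).$$
The key lemma says that, along their common normal, most columns look centred and equally noisy.

**Lemma 4.2.** For every $\delta\in(0,1)$ there are $\varepsilon,r_0>0$ with the following property. Let $r\ge r_0$, and let $x_1,\dots,x_{r-1}$ be independent nondegenerate $\varepsilon$-standard vectors in $\mathbb R^r$, with common normal $\nu\ne0$. With probability at least $1-\delta$, there is $\sigma>0$ such that
$$|\tau_i(\nu)|\le\delta\quad\text{and}\quad\sigma\le\sigma_i(\nu)\le(1+\delta)\sigma$$
for all but at most $\delta r$ indices $i$.

*Proof.* Let $\beta\in(0,\delta/4]$ be chosen later. Put
$$\varepsilon=\beta^2,\qquad b=\lfloor\beta r\rfloor,\qquad m=r-1-2b,\qquad N_b=\binom rb\le(e/\beta)^{\beta r}.$$
We take $r$ large enough that $b,m\ge1$.

*Step 1: eliminating directions of small variance.* Fix a set $I$ of $b$ indices and let $H=\{x_i:i\in I\}^\perp$. On $H$, the quadratic form $b^{-1}\sum_{i\in I}\sigma_i^2$ has eigenvalues at most $1$, and their deficits from $1$ sum to at most $\varepsilon r$. Let $E$ be spanned by its $b$ lowest eigenvectors, and put $F=H\cap E^\perp$. Then $\dim F=m+1$. Since $\varepsilon r/(b+1)\le\beta$,
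$$\max_{i\in I}\sigma_i(u)^2\ge(1-\beta)\|P_Fu\|^2\qquad(u\in H).\tag{4.1}$$

Fix a second set $I'$ of $b$ indices, disjoint from $I$, and let $J$ be the remaining $m$ indices. Almost surely, $(P_Ex_l)_{l\in I'}$ is a basis of $E$. So for each $z\in F$ there is a unique $Tz\in H$ that is orthogonal to $(x_l)_{l\in I'}$ and satisfies $P_FTz=z$.

Given $(x_l)_{l\in I\cup I'}$, the vectors $\tilde x_i=T^Tx_i$, $i\in J$, are independent nondegenerate Gaussians in $F$. If $\tilde\nu$ is their unit normal, then $T\tilde\nu$ is a nonzero multiple of $\nu$. For a fixed unit vector $z\in F$, the density of $z^T\tilde x_i$ at zero is
$$p_i(z)=\frac{\exp(-\tau_i(Tz)^2/2)}{\sqrt{2\pi}\,\sigma_i(Tz)}.\tag{4.2}$$

*Step 2: a volume bound.* Write $P_Ex_i=\sum_{l\in I'}c_{li}P_Ex_l$ for $i\in J$. Then
$$\tilde x_i=P_Fx_i-\sum_{l\in I'}c_{li}P_Fx_l.$$
Call $I'$ *maximal* for $I$ if it maximizes $\operatorname{vol}(P_Ex_l:l\in I')$. In that case, Cramer's rule shows that every minor of $(c_{li})$ has modulus at most $1$. Expanding the exterior product of the $\tilde x_i$ gives
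$$\operatorname{vol}(\tilde x_i:i\in J)\le\sum_{|J'|=m,\ J'\cap I=\emptyset}\operatorname{vol}(P_Fx_i:i\in J').\tag{4.3}$$
The right side has at most $N_b$ terms and does not depend on $I'$.

Condition on $(x_i)_{i\in I}$ and split each $P_Fx_i$ into its mean and its noise. The resulting terms of the exterior product are orthogonal in $L^2$. Each mean has squared length at most $\varepsilon r$. Each noise vector has expected squared distance at most $m+1-j$ from an independent $j$-dimensional subspace of $F$. Hence
$$\mathbb E\operatorname{vol}(P_Fx_i:i\in J')^2\le\sum_{j=0}^m\binom mj(\varepsilon r)^j(m+1-j)!\le(m+1)!\,e^{\varepsilon r}.$$
Apply Markov's inequality to the right side of (4.3) and take a union bound over $I$. Except with probability $1/r$, every $I$ and every maximal $I'$ satisfy
$$\operatorname{vol}(\tilde x_i:i\in J)\le V:=rN_b^2\sqrt{(m+1)!}\,e^{\varepsilon r/2}.\tag{4.4}$$

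*Step 3: the law of the normal.* The linear Blaschke–Petkantschin formula [11, Theorem 7.2.1] states that, for measurable $\phi\ge0$,
$$\int_{(\mathbb R^{m+1})^m}\phi=\frac12\int_{\mathbb S^m}\int_{(z^\perp)^m}\phi(u_1,\dots,u_m)\operatorname{vol}(u_1,\dots,u_m)\,du\,dz.$$
Apply it to the conditional joint density of the $\tilde x_i$. For fixed $I,I'$ and any $\pi_0>0$, it gives
$$\mathbb P\Big[(4.4)\text{ holds and }\prod_{i\in J}p_i(\tilde\nu)\le\pi_0\Big]\le\tfrac12|\mathbb S^m|\,V\pi_0.\tag{4.5}$$
For standard Gaussian vectors, the same formula gives $\frac12|\mathbb S^m|(2\pi)^{-m/2}\prod_{j=1}^m\mathbb E\chi_j=1$. Since $\mathbb E\chi_1\ge\frac12$ and $\mathbb E\chi_j\ge\sqrt{j-1}$,
$$\tfrac12|\mathbb S^m|(2\pi)^{-m/2}\sqrt{(m+1)!}\le2r.\tag{4.6}$$

*Step 4: conclusion.* Suppose the conclusion of the lemma fails. Let $I$ index the $b$ smallest values of $\sigma_i(\nu)$, and let $I'$ be maximal for $I$. Scale $\nu$ to equal $T\tilde\nu$, and put $\sigma=\max_{i\in I}\sigma_i(\nu)$. By (4.1), $\sigma^2\ge1-\beta$.

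Every $i\in J$ has $\sigma_i(\nu)\ge\sigma$. At least $\delta r-2b\ge\delta r/2$ of them also have $|\tau_i(\nu)|>\delta$ or $\sigma_i(\nu)>(1+\delta)\sigma$. As $1+\delta\ge e^{\delta^2/2}$, formula (4.2) yields
$$\prod_{i\in J}p_i(\tilde\nu)\le\pi_0:=(2\pi(1-\beta))^{-m/2}e^{-\delta^3r/4}.$$
Sum (4.5) over the at most $N_b^2$ pairs $(I,I')$ and use (4.6). The probability of failure is at most
$$\frac1r+2r^2(e/\beta)^{4\beta r}e^{\beta^2r/2}(1-\beta)^{-r/2}e^{-\delta^3r/4}.$$
If $\beta$ is small enough in terms of $\delta$, this tends to zero as $r\to\infty$. ∎

Lemma 4.2 describes the columns that determine the normal, whereas we need information about the column that is left out. The following planar fact, proved in the Appendix, lets us exchange the two roles.

**Lemma 4.3.** There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $\xi\sim N(\mu,I_2)$, let $u$ be a unit vector orthogonal to $\xi$, and let $S$ be a fixed symmetric matrix. If
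$$\mathbb P\big[|u^T\mu|\le\delta_0,\ |u^TSu-1|\le\delta_0\big]\ge\tfrac12,$$
then $\|\mu\|\le1$ and $\frac12I\preceq S\preceq2I$.

**Lemma 4.4.** For every $\alpha\in(0,1)$ there are $\varepsilon,c,r_0>0$ with the following property. Let $r\ge r_0$, and let $X\in\mathbb R^{r\times r}$ have independent nondegenerate $\varepsilon$-standard columns $x_i$. Put $\bar\Sigma=r^{-1}\sum_i\Sigma_i$ and $W=X^{-1}\bar\Sigma X^{-T}$. For an independent uniform index $j$,
$$\mathbb P[W_{jj}<c]\le\alpha,\qquad\mathbb P[\|W\|<cr]\le\alpha.$$

*Proof.* Take $\delta=\min\{\delta_0/3,\alpha/56\}$ in Lemma 4.2. Let $w_1,\dots,w_r$ be the basis dual to the columns, so that $W_{ij}=w_i^T\bar\Sigma w_j$. Choose distinct indices $i,j,l$ uniformly at random. The vector $w_i$ is normal to the columns other than $x_i$. So, except with probability $\delta+2\delta r/(r-1)\le4\delta$,
$$|\tau_j(w_i)|\le\delta,\qquad\big|\sigma_l(w_i)^2/\sigma_j(w_i)^2-1\big|\le3\delta.\tag{4.7}$$

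Condition on the indices and on all columns other than $x_i,x_j$. Let $\Pi_{ij}$ be the plane orthogonal to those columns. Except with probability $8\delta$, the conditional probability of (4.7) is at least $\frac12$.

Choose a basis $Z\in\mathbb R^{r\times2}$ of $\Pi_{ij}$ with $Z^T\Sigma_jZ=I_2$, and put $\xi=Z^Tx_j$. Then $w_i$ is a multiple of $Zu$, where $u\perp\xi$ is a unit vector. Thus Lemma 4.3 applies with $\mu=Z^T\mu_j$ and $S=Z^T\Sigma_lZ$. In particular $\mathbb E\|\xi\|^2\le3$, so $\|\xi\|^2\le3/\delta$ except with probability $\delta$. Altogether, except with probability $9\delta$, every $v\in\Pi_{ij}$ satisfies
$$\tfrac12\sigma_j(v)^2\le\sigma_l(v)^2\le2\sigma_j(v)^2,\qquad\sigma_j(v)^2\ge\tfrac\delta3(v^Tx_j)^2.\tag{4.8}$$

For $v=w_j$, this gives $\sigma_l(w_j)^2\ge\delta/6$. By Markov's inequality, except with probability $18\delta$, that bound holds for at least half of the indices $l\ne j$. Then $W_{jj}\ge\delta/24$, which proves the first claim.

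For the second claim we follow [10]. For $j\ne i$, put $v_j=w_j-(W_{ij}/W_{ii})w_i$. This is the unique vector in $\Pi_{ij}$ that satisfies $v_j^Tx_j=1$ and is $\bar\Sigma$-orthogonal to the line $\mathbb Rw_i$. It therefore does not depend on $x_i$. Since $W^2\preceq\|W\|W$,
$$\|W\|\ge\frac{\sum_jW_{ij}^2}{W_{ii}}\ge W_{ii}\sum_{j\ne i}(v_j^Tx_i)^2.$$
Using (4.8) for both $(i,j,l)$ and $(j,i,l)$ gives $\sigma_i(v_j)^2\ge\delta/12$, except with probability $18\delta$. Hence $\sum_{j\ne i}\sigma_i(v_j)^2\ge\delta r/48$, except with probability $36\delta$.

Now apply Lemma 2.2(a) with $t=\delta^2$ to $(v_j^Tx_i)_{j\ne i}$, conditionally on $i$ and the other columns. Combining this with the first claim gives $\|W\|\ge\delta^4r/1152$, except with probability $56\delta$. ∎

We can now state the main result of this section.

**Theorem 4.5.** For every $\alpha\in(0,1)$ there are $\varepsilon,c,r_0>0$ with the following property. Let $r\ge r_0$ and $0\le s\le r$. Let $X\in\mathbb R^{(r+s)\times r}$ have independent $\varepsilon$-standard columns, and let $R$ be any fixed square matrix of order $r+s$. Then
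$$\mathbb P\Big[\Lambda(RX)<\frac{cr}{\sqrt{s+1}}\Big]\le\alpha.$$
If $s=0$, then also $\mathbb P[\kappa(RX)<cr]\le\alpha$.

*Proof.* Replacing $\Sigma_i$ by $(1-t)\Sigma_i+tI$ preserves Definition 4.1, and both events define open sets of matrices $X$. By the portmanteau theorem as $t\to0$, we may assume that the columns are nondegenerate. We may also assume $R\ne0$. The constants $c_1,c_2,c_3$ below depend only on $\alpha$.

Let $\bar\Sigma=r^{-1}\sum_i\Sigma_i$. Let $a$ be the largest eigenvalue of $R\bar\Sigma R^T$, with unit eigenvector $u$. The covariance of $X^TR^Tu$ has trace $ra$. By Lemma 2.2(a), except with probability $\alpha/2$,
$$\|RX\|^2\ge c_1ra.\tag{4.9}$$
If $s=0$, then $\|W\|\le a\|(RX)^{-1}\|^2$ whenever $RX$ is invertible. Together with (4.9) and Lemma 4.4, this proves the claim about $\kappa$.

For the claim about $\Lambda$, put $\omega_j=\min\{y^T\bar\Sigma y:X^Ty=e_j\}$. If $RX$ has full column rank, then
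$$\|(RX)^+\|_F^2=\sum_{j=1}^r\min\{\|y\|^2:X^TR^Ty=e_j\}\ge\frac1a\sum_{j=1}^r\omega_j.\tag{4.10}$$
Append $s$ independent $N(0,\bar\Sigma)$ columns to $X$. They are $\varepsilon$-standard and leave the average covariance unchanged. Let $W$ be the matrix of Lemma 4.4 for this square matrix.

Multiply all columns by $\bar\Sigma^{-1/2}$, so that the appended ones become standard Gaussian. Then $1/\omega_j$ is the squared distance of column $j$ from the span of the other original columns. Likewise, $1/W_{jj}$ is its squared distance from the span of all the other columns. Hence $\omega_j=z_1^2W_{jj}$, where $z$ is uniform on the unit sphere of $\mathbb R^{s+1}$.

At least half of the columns are original. By Lemma 4.4 and Lemma 2.2(b), a uniform index $j\le r$ therefore satisfies $\omega_j\ge c_2/(s+1)$, except with probability $\alpha/4$. By Markov's inequality, $\sum_j\omega_j\ge c_3r/(s+1)$ except with probability $\alpha/2$. Multiplying (4.9) and (4.10) finishes the proof. ∎

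## 5 Lower bounds on the cost of learning an embedding

An *$(n,k)$-algorithm* is a measurable, possibly randomized rule that makes at most $n$ adaptive probes and returns $A\in\mathbb R^{D\times k}$. It may know $d$, $\rho$, $L$ and $\|x^*\|$. Algorithms that use only function values are a special case.

### 5.1 A family of hard objectives

A *measurement* of a matrix $B=[b_1,\dots,b_d]$ returns $v^Tb_i$ for a chosen vector $v$ and index $i$. We build objectives for which a probe reveals no more than four measurements. The construction is a smooth analogue of the address function of Boolean complexity: one coordinate selects which other coordinate is read.

**Lemma 5.1.** Let $B\in\mathbb R^{D\times d}$ be a random matrix of rank $d$. Suppose that the singular values of $B/\sqrt D$ lie in $[\frac12,2]$ with probability at least $1-\alpha$, where $\alpha>0$. Put $U=B(B^TB)^{-1/2}$, and let $z^*$ be an independent uniform unit vector in $\mathbb R^d$.

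For every $(n,k)$-algorithm, there are a $C^\infty$ function $f$ determined by $(B,z^*)$, and a procedure that computes a matrix $A$ from at most $4n$ adaptive measurements of $B$, without access to $z^*$. With probability at least $1-4\alpha$, both of the following hold:

- $f\in\mathcal F$, with $L=1$, $\mathcal T=\operatorname{range}(U)$ and $x^*=Uz^*$;
- the algorithm, run on $f$, returns $A$.

*Proof.* Fix a nonzero smooth function $\varphi$ supported in $(0,1)$, with $|\varphi|,|\varphi'|\le1$. Put $a_0=\min\{\int\varphi^2,\int\varphi'^2\}$ and $K=2048/a_0$. Define
$$g_0(z)=\sum_{m\in\mathbb Z}\varphi\Big(\frac{z_1}{\sqrt d}-m\Big)\sin z_{i(m)},\qquad i(m)=2+\big(m\bmod(d-1)\big).$$
The summands have disjoint supports, so $|g_0|\le1$ and $\|\nabla g_0\|\le2$. The function $g_0$ is periodic in every coordinate. The mean of $\nabla g_0\nabla g_0^T$ over a period is
$$\bar{\mathbf C}=\operatorname{diag}\Big(\frac{\int\varphi'^2}{2d},\frac{\int\varphi^2}{2(d-1)},\dots,\frac{\int\varphi^2}{2(d-1)}\Big)\succeq\frac{a_0}{2d}I.$$

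For a deterministic $h>0$ chosen below, put
$$f_0(x)=\frac h8\,g_0\Big(\frac{B^Tx}{h\sqrt D}\Big).$$
To answer a probe of $f_0$ at $(x,v)$, first measure $b_1^Tx$, which identifies the active index $i$. Then measure $b_1^Tv$, $b_i^Tx$ and $b_i^Tv$. Our procedure runs the algorithm on $f_0$ in this way.

Next we insert the minimizer. Choose $a>0$ so small that $\mathbb P[\|z^*-z\|\le a]\le\alpha/(n+2)$ for every $z\in\mathbb R^d$, and put $\ell(x)=\|U^Tx-z^*\|/a$. Let $\psi$ be a smooth $[0,1]$-valued function, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Let $\omega(t)$ be a positive multiple of $-\exp(-1/(1-4t^2))$ on $[0,\frac12)$ and zero afterwards, scaled so that $\max\omega'=1$. Set
$$f(x)=\psi(\ell(x))f_0(x)+a\,\omega(\ell(x)).$$
The functions $f$ and $f_0$ agree on the open set $\{\ell>1\}$. The run on $f_0$ does not depend on $z^*$, so the two runs coincide except with probability $\alpha$.

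Suppose the singular values of $B/\sqrt D$ lie in $[\frac12,2]$. On $\{\ell\ge\frac12\}$ we have $|f|\le h/8$ and $\|\nabla f\|\le\frac12+h\|\psi'\|_\infty/(8a)$. On $\{\ell\le\frac12\}$, the gradients fill the unit ball of $\operatorname{range}(U)$. So for small $h$, Assumption 2.1 holds with the stated $L$, $\mathcal T$ and $x^*$.

It remains to bound $\lambda_d$. By the choice of $a$ and Markov's inequality, $\rho(\ell>1)\ge\frac12$ except with probability $\alpha$. For fixed $(B,z^*)$, the image of the measure $\mathbf 1_{\ell>1}\rho\,dx$ under $B^T$ has an integrable density. The Riemann–Lebesgue lemma for periodic functions therefore gives
$$\mathbf C\succeq\int_{\ell>1}\nabla f_0\nabla f_0^T\rho\,dx\ \longrightarrow\ \frac{\rho(\ell>1)}{64D}B\bar{\mathbf C}B^T\qquad(h\to0).$$
On the events above, the $d$th eigenvalue of the limit is at least $a_0/(1024d)=2/(Kd)$. For a sufficiently small deterministic $h$, we thus have $\lambda_d\ge1/(Kd)$ outside one more event of probability $\alpha$. ∎

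The gradients of these functions fill the unit ball of $\mathcal T$. So when $U^TA$ has rank $d$, the Lipschitz constant of the reduced objective is exactly $L\|U^TA\|$, and Definition 1.1 involves no slack.

In what follows, $A$ is the output of the procedure, so $z^*$ is independent of $(A,B)$. If $U^TA$ has rank less than $d$, then $\Gamma(A)=\infty$ almost surely. Otherwise
$$\Gamma(A)^2=z^{*T}H^{-1}z^*,\qquad H:=\frac{U^TAA^TU}{\|U^TA\|^2}\preceq I.\tag{5.1}$$

### 5.2 Budgets below order $d^2$

**Theorem 5.2 (Optimality of random embeddings).** For every $\alpha\in(0,1)$ there is $c>0$ with the following property. Let $d\ge2$, $D\ge16d$, $k\ge d$ and $n\le cd^2$, and let $\rho$ be any density. For every $(n,k)$-algorithm there is a $C^\infty$ function $f\in\mathcal F$ on which, with probability at least $1-\alpha$,
$$\Gamma(A)\ge c\sqrt{\frac d{k-d+1}}\qquad\text{and, if }k=d,\qquad\kappa(U^TA)\ge cd.$$

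*Proof.* It suffices to bound the failure probability by an absolute multiple of $\alpha$. The constants below may depend on $\alpha$. Put $s=k-d$. Since $\Gamma,\kappa\ge1$, we may assume that $d$ is large and that $s\le d/2$. Let $B$ be standard Gaussian. By (2.1) with $t=\sqrt d$, Lemma 5.1 applies.

Let $P_i$ project onto the span of the directions in which the procedure measures $b_i$. Orthonormalize each measurement against the earlier ones on the same column, and discard redundant ones. By induction on the number of measurements, each outcome is a fresh $N(0,1)$ variable. Moreover, given the seed and the outcomes, the columns are independent with laws $N(P_ib_i,I-P_i)$. Thus
$$\mathbb E\sum_i\big(\|P_ib_i\|^2+\operatorname{rank}P_i\big)\le8n.$$
Take $\varepsilon$ from Theorem 4.5, and call a column *heavy* if its term in this sum exceeds $\varepsilon d/2$. Except with probability $32n/(\varepsilon d^2)\le\alpha$, the set $J$ of the other columns has size $r\ge d/2$.

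Condition on the seed, the outcomes and the heavy columns, and put $Y=A^TB$. If the heavy columns of $Y$ are dependent, then $\Lambda(Y)=\kappa(Y)=\infty$. Otherwise, let $Z\in\mathbb R^{k\times(r+s)}$ be an orthonormal basis of their orthogonal complement. Factor $AZ=QR^T$, where $R$ is square and $Q$ has orthonormal columns. Then $X=Q^TB_J$ has independent $\varepsilon$-standard columns, and $RX=Z^TY_J$.

Clearly $\|Y\|\ge\|RX\|$. For $v$ supported on $J$, the solutions of $Y^Ty=v$ are exactly the vectors $Zy'$ with $(RX)^Ty'=v_J$. Hence $\Lambda(Y)\ge\Lambda(RX)$ and $\kappa(Y)\ge\kappa(RX)$. By Theorem 4.5, except with probability $2\alpha$,
$$\Lambda(Y)\ge\frac{c_1d}{\sqrt{s+1}}\qquad\text{and, if }s=0,\qquad\kappa(Y)\ge c_1d.$$

We have $Y=A^TU(B^TB)^{1/2}$, and $\kappa(B)\le4$ except with probability $\alpha$. So the same bounds hold for $A^TU$, with $c_1/4$ in place of $c_1$. Since $\operatorname{tr}H^{-1}=\Lambda(A^TU)^2$, formula (5.1) and Lemma 2.2(b) give
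$$\Gamma(A)^2\ge\alpha^2\Lambda(A^TU)^2/d$$
except with probability $6\alpha$.

Thus, with probability $1-O(\alpha)$ over $f$ and the seed, $f$ lies in $\mathcal F$ and the output of the algorithm satisfies both bounds. Averaging gives a fixed $f\in\mathcal F$ with the same property. ∎

### 5.3 Larger budgets

Beyond order $d^2$ probes, the obstacle is statistical: an embedding with distortion close to $1$ reveals the shape of $B^TB$. We use Fano's inequality with the following two facts, proved in the Appendix.

**Lemma 5.3.** (a) There is $c_1>0$ such that, for every $d\ge2$, there is a finite set $\mathcal P$ of symmetric trace-zero $d\times d$ matrices of norm at most $1$ with
$$\log|\mathcal P|\ge c_1d^2+10,\qquad\|\Delta-\Delta'\|_*\ge c_1d\quad\text{for distinct }\Delta,\Delta'\in\mathcal P.$$

(b) Suppose a procedure makes $N\le m$ adaptive linear measurements of a centred Gaussian vector in $\mathbb R^m$ with covariance $I+\Theta$, where $\|\Theta\|\le\frac12$. Let $\mathbb P_\Theta$ be the law of its transcript. Then $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Theta)\le N\|\Theta\|^2$.

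**Theorem 5.4.** There is an absolute constant $c>0$ with the following property. Let $k\ge d\ge2$ and $k+n/d\le cD$, and let $\rho$ be any density. For every $(n,k)$-algorithm there is a $C^\infty$ function $f\in\mathcal F$ on which, with probability at least $3/4$,
$$\Gamma(A)\ge1+c\sqrt{\frac d{k+n/d}}.$$

*Proof.* Put $N=4n+dk$, so that $d^2\le N\le dD$ if $c\le\frac14$. Let $\theta=c_2d/\sqrt N$, where $0<c_2\le\frac18$ and $160c_2^2\le c_1$. Draw $\Delta$ uniformly from $\mathcal P$. Let $B$ have independent centred Gaussian rows with covariance $\Sigma=I+\theta\Delta$. By (2.1), with probability at least $0.99$,
$$\|B^TB/D-\Sigma\|\le C\sqrt{d/D}.\tag{5.2}$$
For small $c$, Lemma 5.1 therefore applies with $\alpha=0.01$.

After its procedure has produced $A$, make $dk$ more measurements to find $Y=A^TB$. If $Y\ne0$, put $\hat\Sigma=d\,Y^TY/\|Y\|_F^2$; otherwise put $\hat\Sigma=I$. Guess the member $\Delta'$ of $\mathcal P$ that minimizes $\|\hat\Sigma-I-\theta\Delta'\|_*$.

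After whitening by the covariance under one hypothesis, the covariance under any other is within $2\theta/(1-\theta)\le4\theta$ of the identity. By Lemma 5.3(b), all pairwise divergences are at most $16N\theta^2$. Fano's inequality [17] gives
$$\mathbb P[\text{the guess is correct}]\le\frac{16N\theta^2+\log2}{\log|\mathcal P|}\le0.1.\tag{5.3}$$

Put $\eta=c\sqrt{d/(k+n/d)}\le1$, and suppose that $\Gamma(A)<1+\eta$. Since $I-H\preceq H^{-1}-I$, formula (5.1) gives $z^{*T}(I-H)z^*\le3\eta$. By Lemma 2.2(b), outside an event of probability $0.06$ this implies
$$\operatorname{tr}(I-H)\le3\cdot10^4\eta d.$$
Let $S=(B^TB/D)^{1/2}$ and $\Phi=SHS$, which is a positive multiple of $Y^TY$. On the event (5.2),
$$\|\Phi-\Sigma\|_*\le4\operatorname{tr}(I-H)+Cd\sqrt{d/D}.$$
Also $\|\hat\Sigma-\Phi\|_*=|d-\operatorname{tr}\Phi|\le\|\Phi-\Sigma\|_*$, because $\operatorname{tr}\Sigma=d$.

We have $\eta\le2c\theta/c_2$ and $\sqrt{d/D}\le2\sqrt c\,\theta/c_2$. For small $c$, it follows that $\|\hat\Sigma-\Sigma\|_*<c_1\theta d/2$, so the guess is correct. By (5.3), $\mathbb P[\Gamma(A)<1+\eta]\le0.1+0.06+0.01$. Adding the failure probability $0.04$ of Lemma 5.1 and averaging over $f$ completes the proof. ∎

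We now combine the bounds. Let $\Gamma^*(n,k)$ be the infimum of the numbers $\gamma$ for which some $(n,k)$-algorithm achieves $\mathbb P[\Gamma(A)\le\gamma]\ge\frac12$ on every $f\in\mathcal F$.

**Corollary 5.5 (The trade-off).** There are absolute constants $c_0,C_0>0$ such that the following holds for every density $\rho$ and all $k\ge d\ge2$. If $k+n/d\le c_0D$, then, up to absolute constant factors,
$$\Gamma^*(n,k)-1\asymp\begin{cases}\sqrt{\dfrac d{k-d+1}}&\text{if }n\le c_0d^2,\\[2ex]\sqrt{\dfrac d{k+n/d}}&\text{if }n\ge C_0d^2.\end{cases}$$
If instead $n\ge C_0dD$, then $\Gamma^*(n,k)=1$.

*Proof.* The first upper bound is Lemma 2.3. For the second, put $M=\lceil Kd\log(4d)\rceil$ and $q=\lfloor n/(2d)\rfloor$. For large $C_0$, we have $M\le n/2$ and $q\ge2d$. If $q\le k$, use Lemma 2.3 with $k$ columns. Otherwise, run Algorithm 1 with a Gaussian $G$, pad its output with zero columns, and use Theorem 3.1 and Lemma 2.3 with $\alpha=\frac14$. Taking $G=I_D$ proves the last assertion.

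The second lower bound is Theorem 5.4. The first follows from Theorem 5.2, with $\alpha=\frac14$, whenever the distortion bound there is at least $2$. In the remaining case $d=O(k-d+1)$, so $k+n/d=O(k-d+1)$ and Theorem 5.4 applies again. ∎

**Concluding comments.** On $\mathcal F$, the factor $D$ in the learning cost of ASM-1 can be replaced by $O(d)$ at the price of a constant distortion. In the worst case, replacing it by $o(d)$ loses all but a constant factor of the advantage over REGO-1.

These results concern the quality of one linear embedding at a fixed anchor. They do not bound the total cost of every method for (P). The upper bounds assume exact directional derivatives. The hard objectives oscillate on a fine scale, and we do not know whether convex objectives are equally hard. Finally, we have not optimized the constant in Theorem 5.2. Remark 3.2 shows that the transition occurs by $(\frac12+o(1))d^2$ probes, and it remains open whether $\frac12$ is the exact threshold.

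## Appendix A. Proofs of auxiliary results

**Proof of Lemma 2.2.** We may assume $\operatorname{tr}S>0$. For $\lambda>0$,
$$\mathbb Ee^{-\lambda\|\xi\|^2}\le\det(I+2\lambda S)^{-1/2}\le(2\lambda\operatorname{tr}S)^{-1/2}.$$
Markov's inequality with $\lambda=1/(2t\operatorname{tr}S)$ bounds the probability in (a) by $\sqrt{et}$.

For (b), write $z=\xi/\|\xi\|$ with $\xi$ standard Gaussian. The event $\|\xi\|^2\le2m$ is independent of $z$ and has probability at least $\frac12$. Together with the event in (b), it implies $\|S^{1/2}\xi\|^2<2t\operatorname{tr}S$. So (a) gives the bound $4\sqrt{2t}\le6\sqrt t$. ∎

**Proof of Lemma 4.3.** Rotate so that $\mu=(a,0)$ with $a\ge0$. If $a>1$, then
$$|u^T\mu|=\frac{a|\xi_2|}{\|\xi\|}\ge\frac{|\xi_2|}{1+\|\xi-\mu\|}.$$
The right side is almost surely positive, and its law does not depend on $a$. For small $\delta_0$ this contradicts the hypothesis, so $a\le1$.

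It follows that the angle $\phi$ of $u$, modulo $\pi$, has a density bounded by an absolute constant. Write $u^TSu-1=a_1+a_2\cos(2\phi-\phi_0)$. Suppose $S$ has an eigenvalue outside $[\frac12,2]$. Then this function takes a value of modulus greater than $\frac12$. By hypothesis it also takes one of modulus at most $\delta_0\le\frac14$, so $|a_2|\ge\frac18$. The event in the hypothesis thus confines the cosine to an interval of length $16\delta_0$. Its probability is then $O(\sqrt{\delta_0})$, a contradiction for small $\delta_0$. ∎

**Proof of Lemma 5.3.** (a) We use the Varshamov–Gilbert argument [12]. Let $m=\binom d2$. At least half of the $2^m$ symmetric matrices with zero diagonal and off-diagonal entries $\pm1$ have norm at most $C\sqrt d$ [15, Section 4.4]. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most $2^me^{-m/8}$ such matrices. A greedy choice therefore gives at least $e^{m/8}/2$ matrices of norm at most $C\sqrt d$ that pairwise differ in at least $m/4$ entries above the diagonal. After dividing by $C\sqrt d$,
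$$\|\Delta-\Delta'\|_*\ge\tfrac12\|\Delta-\Delta'\|_F^2\ge\frac{d-1}{2C^2}.$$
This proves (a) for large $d$. For the finitely many other values of $d$, take equally spaced multiples of $\operatorname{diag}(1,-1,0,\dots,0)$ and decrease $c_1$.

(b) Fix the seed. We may assume that the measurement vectors $q_1,\dots,q_N$ are orthonormal. Let $y\in\mathbb R^N$ be the outcomes and put $E_{ij}=q_i^T\Theta q_j$, so that $E=E(y)$ and $\|E\|\le\|\Theta\|$.

The conditional law of each outcome given the past is the same as if the realized measurement vectors had been fixed in advance. So the density of $\mathbb P_\Theta$ at $y$ is the centred Gaussian density with covariance $I+E(y)$, evaluated at $y$. In particular, $y$ is standard Gaussian under $\mathbb P_0$. Using $(I+E)^{-1}\preceq I-E+2\|\Theta\|^2I$ and $\log\det(I+E)\le\operatorname{tr}E$, we get
$$\begin{aligned}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\Theta)&=\tfrac12\mathbb E_0\big[y^T((I+E)^{-1}-I)y+\log\det(I+E)\big]\\&\le N\|\Theta\|^2+\tfrac12\mathbb E_0\big[\operatorname{tr}E-y^TEy\big].\end{aligned}$$
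The last expectation vanishes, because $E_{ij}$ is determined by the outcomes with index less than $\max\{i,j\}$. ∎
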